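# The Value of Segmenting Identical Buyers with Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with limited supply can profit from offering different menus of two-part tariffs to buyers who are statistically identical. We study how large this gain can be when buyers have arbitrary multi-unit valuations, drawn independently from a common distribution with a density. When overselling forfeits all revenue, we prove that segmentation multiplies revenue by less than 12, for any number of buyers, units, markets, and tariffs. If no single order can exceed a bare majority of the supply, the worst-case factor is exactly $1+2e\approx 6.44$. It tends to 2 as orders become small. The up-front fee is essential: with per-unit prices alone, the factor is unbounded. We then consider a seller who must avoid overselling with probability $1-\delta$, and show that the worst-case factor is $1/\delta+O(1)$. Our main tool is a way to reduce the demand for any menu to any desired level without lengthening the menu or lowering its revenue per unit.

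## 1 Introduction

Under a *two-part tariff (TPT)*, a buyer of $q\ge1$ units pays $a+bq$, where $a$ is an up-front fee and $b$ is a per-unit fee. A menu of TPTs lets the buyer choose among several such plans. A freight carrier, for example, may quote a booking fee and a rate per pallet. It must also decide whether every customer should see the same quotes.

Balcan, Prasad, and Sandholm [2020] study this decision for a seller whose offers must not attract more demand than she can supply. They show that optimizing a segmented scheme on samples is NP-hard. They then turn to identically distributed buyers and propose using the unsegmented solution in every market. Their guarantee assumes that, in the optimal segmented scheme, each market contributes revenue in proportion to its size. This is a condition on an unknown optimum, and no guarantee is given when it fails.

We ask what happens without the condition. *How much can a seller gain by segmenting identical buyers?* Segments here carry no information about values. They do, however, let the seller control demand, since she can show an attractive menu to only a few people. An unsegmented seller has to control demand through prices. With multi-unit valuations, a price increase can drive away the customers she wants and keep those whose orders fit her supply badly. So it is not clear that the gain is bounded at all.

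### 1.1 Problem Formulation

There are $K$ units and $n$ buyers. Each buyer can order at most $d\le K$ units; the model of Balcan et al. [2020] has $d=K$. The valuations $v_j=(v_j(1),\dots,v_j(d))$ are drawn independently from one distribution that has a density on $\mathbb R^d_{\ge0}$, and $v_j(0)=0$. We do not assume that valuations are concave or ordered, or that the distribution is regular.

A menu $\mathbf p$ consists of $L$ tariffs $(a_r,b_r)\in\mathbb R^2_{\ge0}$. It charges $\mathbf p(q)=\min_r(a_r+b_rq)$ for $q\ge1$ units, and $\mathbf p(0)=0$. Thus $\mathbf p(q)$ is nondecreasing and $\mathbf p(q)/q$ is nonincreasing. A buyer orders the quantity $Q\in\{0,\dots,d\}$ that maximizes $v(q)-\mathbf p(q)$, which is almost surely unique.

A *scheme* offers a menu $\mathbf p_j$ to each buyer $j$. This includes every segmentation into markets of prescribed sizes. Let $Q_j$ be the order of buyer $j$, let $T=\sum_jQ_j$, and let $\mathcal F$ be the event $T\le K$. In Sections 2 and 3 we follow Section 3.1 of Balcan et al. [2020] and award no revenue on infeasible instances:
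$$\mathrm{Rev}(\mathbf p_1,\dots,\mathbf p_n)=\mathrm E\Big[\mathbf 1(\mathcal F)\sum_j\mathbf p_j(Q_j)\Big].$$
Let $S$ be the supremum of this quantity over all schemes, and let $U$ be its supremum over unsegmented schemes $(\mathbf p,\dots,\mathbf p)$. We assume $U<\infty$ and call $S/U$ the *segmentation gap*.

Some assumption that rules out ties is necessary. If $K=1$ and two buyers both have value exactly 1, then $S=1$. If they also break ties alike, then $U=0$.

### 1.2 Summary of Contributions

In Section 2 we prove that
$$\frac SU\le\min\Big\{1+\frac{eK}{K-d+1},\ \frac{8+10e}{3}\Big\}.$$
The first term is at most $1+2e$ when $d\le K/2+1$, and the second is less than 12.

In Section 3 we show that $1+2e$ cannot be improved, even with two markets. We also show that the worst-case gap tends to 2 as $d/K\to0$, and that it is $\Omega(K/\log K)$ if up-front fees are forbidden. For unrestricted orders we do not determine the exact constant, which lies between $6.43$ and $11.73$.

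In Section 4 we instead require feasibility with probability $1-\delta$. For unrestricted orders and $\delta\le1/2$, we place the worst-case gap between $1/\delta-1$ and $1/\delta+3$.

### 1.3 Additional Related Research

The closest quantitative results concern unit-demand buyers. Dütting, Fischer, and Klimm [2016] prove a tight gap of $2-K/n$ between dynamic and static prices for identically distributed buyers. Schlom [2025] proves a corresponding bound for capacity-constrained selling. Jin et al. [2021] and Jin and Li [2026] treat non-identical buyers. In those models each buyer has a single value, and a higher price automatically earns more per unit sold. To our knowledge, no bound was known for menus under arbitrary multi-unit valuations in either of our feasibility models.

We borrow several ideas. Discounting each option in proportion to its profit is due to Madarász and Prat [2017], who use it to guard against misspecified preferences. A related discounting argument, attributed to Nisan, appears in Chawla, Hartline, and Kleinberg [2007]. We run this discount all the way to a linear price in order to control demand. Bounding revenue through expected demand is the ex ante approach; see Alaei [2014] and Chawla and Miller [2016]. The rare high-value buyer in our lower bounds is a standard device, used for example by Dütting et al. [2016].

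Our sharp constant relies on two probability inequalities. One was conjectured by Feige [2006] and proved by Fu et al. [2026]; see also Nie and Wei [2026]. The other is due to Dance [2012].

## 2 Upper Bounds on the Segmentation Gap

In this section we compare arbitrary schemes with unsegmented ones. For a menu $\mathbf p$, define
$$R(\mathbf p)=n\,\mathrm E[\mathbf p(Q)],\qquad D(\mathbf p)=n\,\mathrm E[Q].$$
These are the expected total payment and total demand when everyone is offered $\mathbf p$ and the supply is ignored. We first show that it suffices to bound $R$ by an affine function of $D$.

Dance [2012, Theorem 1] proves that a sum $X$ of independent $[0,1]$-valued variables with $\mathrm EX=\mu$ satisfies $\Pr[X\le1]\le\max\{e,1+\mu\}e^{-\mu}$. Both $\mu e^{1-\mu}$ and $\mu(1+\mu)e^{-\mu}$ are at most 1 for $\mu\ge0$. Taking $X=T/K$, we get for every scheme
$$\mathrm E[T]\cdot\Pr[\mathcal F]\le K.\tag{1}$$

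**Lemma 1.** *Let $\alpha,\rho\ge0$. If $R(\mathbf p)\le\alpha+\rho D(\mathbf p)$ for every length-$L$ menu $\mathbf p$, then $S\le\alpha+\rho K$.*

*Proof.* Fix a scheme. Its expected total payment is $\frac1n\sum_jR(\mathbf p_j)\le\alpha+\rho\,\mathrm E[T]$. The total payment is nondecreasing in the independent variables $Q_j$, while $\mathbf 1(\mathcal F)$ is nonincreasing. By the inequality of Harris [1960], two such functions have nonpositive covariance. So the revenue is at most $\Pr[\mathcal F](\alpha+\rho\,\mathrm E[T])$, and (1) finishes the proof. $\square$

### 2.1 Reducing the Demand for a Menu

A *load* is a continuous real-valued function of the distribution of $Q$ that vanishes when $Q=0$ almost surely. We write $\Lambda(\mathbf p)$ for its value under $\mathbf p$. For example, $D$ is a load. The following lemma underlies all of our upper bounds.

**Lemma 2.** *Let $\Lambda$ be a load, and suppose $\Lambda(\mathbf p)>c>0$. There is a menu $\mathbf p'$ of the same length with $\Lambda(\mathbf p')=c$ and*
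$$\frac{R(\mathbf p')}{D(\mathbf p')}\ge\frac{R(\mathbf p)}{D(\mathbf p)}.$$

*Proof.* A positive load implies positive demand, so the ratios are defined. For $\rho>0$, consider the path
$$\mathbf p_t(q)=\begin{cases}(1-t)\mathbf p(q)+t\rho q,&0\le t\le1,\\ t\rho q,&t\ge1.\end{cases}$$
For $t\le1$ this is the menu with tariffs $((1-t)a_r,(1-t)b_r+t\rho)$. For $t\geq1$ it consists of $L$ copies of $(0,t\rho)$.

For each fixed $t$, the buyer's optimal order is almost surely unique, so it stays optimal in a neighborhood of $t$. By bounded convergence, the distribution of the order is continuous in $t$. It converges to the point mass at 0 as $t\to\infty$. Hence $\Lambda(\mathbf p_t)=c$ for some $t>0$. If $R(\mathbf p)=0$, we are done.

Otherwise, take $\rho=R(\mathbf p)/D(\mathbf p)$. It suffices to show that $R(\mathbf p_t)\ge\rho D(\mathbf p_t)$ for all $t>0$, which is immediate for $t\ge1$. For $0<t<1$, let $g(q)=\mathbf p(q)-\rho q$, so that $\mathbf p_t=\mathbf p-tg$. If a buyer orders $Q$ under $\mathbf p$ and $Q'$ under $\mathbf p_t$, then
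$$v(Q)-\mathbf p(Q)\ge v(Q')-\mathbf p(Q'),$$
$$v(Q')-\mathbf p(Q')+tg(Q')\ge v(Q)-\mathbf p(Q)+tg(Q).$$
Adding these gives $g(Q')\ge g(Q)$. Therefore
$$R(\mathbf p_t)-\rho D(\mathbf p_t)=(1-t)\,n\,\mathrm E[g(Q')]\ge(1-t)\,n\,\mathrm E[g(Q)]=0.\qquad\square$$

### 2.2 A Bound in Terms of the Largest Order

We next bound the probability that the other buyers leave room for a given order. Fu et al. [2026, Theorem 1.1] prove that independent nonnegative variables $X_1,\dots,X_m$ with mean 1 satisfy
$$\Pr\Big[\sum_iX_i<m+1\Big]\ge\Big(\frac m{m+1}\Big)^m.$$
We also use the following consequence of Bernoulli's inequality. For $n\ge2$ and $0\le\lambda\le1$,
$$(1-\lambda/n)^{n-1}\ge(1-1/n)^{\lambda(n-1)}\ge e^{-\lambda}.\tag{2}$$
The gap is 1 when $n=1$, so we assume $n\ge2$ from now on.

**Lemma 3.** *If $Y_2,\dots,Y_n$ are independent and nonnegative, each with mean $\lambda/n$ for some $\lambda\le1$, then $\Pr[\sum_{j\ge2}Y_j<1]\ge e^{-\lambda}$.*

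*Proof.* Choose $\pi\in[0,1)$ with $(1-\pi)(1-\lambda/n)=1-1/n$. Independently replace each $Y_j$ by 1 with probability $\pi$. The new variables have mean $1/n$, and their sum can be below 1 only if no replacement occurs. Applying the inequality of Fu et al. to $n$ times the new variables gives
$$(1-\pi)^{n-1}\Pr\Big[\sum_{j\ge2}Y_j<1\Big]\ge(1-1/n)^{n-1}.$$
Divide by $(1-\pi)^{n-1}$ and use (2). $\square$

**Theorem 1.** *The segmentation gap is at most $1+eK/(K-d+1)$. In particular, it is at most $1+2e$ when $d\le K/2+1$.*

*Proof.* Let $u=K-d+1$. Suppose first that $D(\mathbf p)=\lambda u$ with $\lambda\le1$, and offer $\mathbf p$ to everyone. By Lemma 3 with $Y_j=Q_j/u$, buyers $2,\dots,n$ order at most $K-d$ units in total with probability at least $e^{-\lambda}$. This event implies $\mathcal F$ and is independent of $Q_1$. By symmetry,
$$U\ge n\,\mathrm E[\mathbf p(Q_1)\mathbf 1(\mathcal F)]\ge e^{-\lambda}R(\mathbf p).$$
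So $R(\mathbf p)\le e^\lambda U\le(1+e\lambda)U$.

If $D(\mathbf p)>u$, Lemma 2 gives a menu $\mathbf p'$ with $D(\mathbf p')=u$ and
$$R(\mathbf p)/D(\mathbf p)\le R(\mathbf p')/u\le eU/u.$$
In both cases $R(\mathbf p)\le U+(eU/u)D(\mathbf p)$. Now apply Lemma 1. $\square$

### 2.3 Generalization to Orders of Any Size

Theorem 1 deteriorates as $d$ approaches $K$, because one tiny order can make a very large order infeasible. The seller can recover the revenue from large orders with an up-front fee.

**Theorem 2.** *For all $n,K,d$, and $L$, the segmentation gap is at most $(8+10e)/3<12$.*

*Proof.* Rescale values so that $U=1$, and let $\kappa=10e/3$. For a menu $\mathbf p$, write $s=Q/K$ and consider the load
$$\lambda=n\,\mathrm E[\min\{5s/2,1\}].$$
We prove two claims.

1. If $\lambda\le1$, then $R\le8/3+\kappa D/K$.
2. If $\lambda=1$, then $R\le\kappa D/K$.

Lemma 2 extends the second claim to all $\lambda>1$. Lemma 1 then gives $S\le8/3+\kappa$, as required.

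Assume $\lambda\le1$. Call an order *large* if $s>3/5$ and *small* otherwise. Split $R=R_0+R_1$ and $D/K=D_0+D_1$ into the contributions of small and large orders, respectively. Let $x=n\Pr[s>3/5]$, so $x\le\lambda$. Then
$$D_0\ge\tfrac25(\lambda-x),\qquad D_1=\sigma x\quad\text{for some }\sigma\in[3/5,1].$$

Apply Lemma 3 with $Y_j=\min\{5Q_j/(2K),1\}$. With probability at least $e^{-\lambda}$, buyers $2,\dots,n$ order fewer than $2K/5$ units in total, and then any small order by buyer 1 fits. As in the proof of Theorem 1, it follows that $R_0\le e^\lambda$.

Suppose $x>0$. Let $q_0$ be the smallest large quantity and let $f=\mathbf p(q_0)$. Every buyer who places a large order has $\max_qv(q)\ge f$. This maximum has no atoms, so some tariff $(f',0)$ with $f'\ge f$ attracts each buyer with probability exactly $x/n$. A single order is always feasible, so (2) gives
$$1=U\ge f'x(1-x/n)^{n-1}\ge fxe^{-x}.$$
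Under $\mathbf p$, a large order costs at most $fQ/q_0\le\frac53fs$. Hence $R_1\le\frac53f\sigma x\le\frac53\sigma e^x$. The resulting bound $R_1\le\frac53\sigma e^x$ also holds when $x=0$.

Combining these estimates, $R-\kappa D/K\le h(\lambda,x)$, where
$$h(\lambda,x)=e^\lambda+\tfrac53\sigma e^x-\kappa\big(\tfrac25(\lambda-x)+\sigma x\big).$$
For fixed $\sigma$, the function $h$ is convex on the triangle $0\le x\le\lambda\le1$. Its values at the vertices are
$$h(0,0)=1+\tfrac53\sigma,\qquad h(1,0)=\tfrac53\sigma-\tfrac e3,\qquad h(1,1)=e\big(1-\tfrac53\sigma\big).$$
All three are at most $8/3$, which proves the first claim.

Now let $\lambda=1$. We have $h(1,1)\le0$ and $h(1,\frac14)=\frac56\sigma(2e^{1/4}-e)<0$. So convexity proves the second claim when $x\ge1/4$. When $x<1/4$, we have $D_0\ge3/10$. Small orders pay at least as much per unit as large ones, so
$$\frac{R}{D_0+D_1}\le\frac{R_0}{D_0}\le\frac{e}{3/10}=\kappa.\qquad\square$$

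**Remark.** Suppose a sample is large enough that the empirical revenue of every unsegmented length-$L$ menu is within $\varepsilon$ of its expected revenue. Then an empirically optimal unsegmented menu earns at least $U-2\varepsilon\ge S/12-2\varepsilon$. Thus the approach of Balcan et al. [2020, Theorem 4] gives a constant-factor guarantee without their proportionality condition, for any number of markets.

## 3 Lower Bounds

In this section we construct instances on which segmentation is valuable. Let $\eta=1/(4K)$. A buyer of *type $(k,w)$* has valuation
$$v(q)=w\cdot\mathbf 1(q\ge k)+\xi_1+\dots+\xi_q,$$
where the $\xi_i$ are independent and uniform on $[0,\eta/d]$. This valuation is increasing and never exceeds $w+\eta$. Every finite mixture of types has a density. We call type $(1,1)$ a *retail* buyer. Under the tariff $(0,1)$, a retail buyer orders exactly one unit. All $o(1)$ terms below refer to $n\to\infty$ with $K$ fixed, and are uniform over menus.

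### 3.1 Tightness of the Factor $1+2e$

In the following instance, any menu that attracts retail buyers also attracts wholesalers, no two of whom can be served together. The unsegmented seller can therefore do little better than selling half of her supply with probability $1/e$. The segmented seller avoids the wholesalers by approaching only a few buyers.

**Theorem 3.** *Let $k\ge2$, $K=2k-1$, and $k\le d\le K$. For every $L$, there are instances with segmentation gap at least*
$$1+\frac{2e(k-1)}{k+2}-o(1).$$
*Two markets with one tariff each suffice. Hence the supremum of the gap over instances with $d\le K/2+1$ is exactly $1+2e$.*

*Proof.* Let $B=(k+2)/e$. A buyer is a *wholesaler*, of type $(k,k+1)$, with probability $n^{-1/2}$. He is a *premium* buyer, of type $(1,Bn)$, with probability $n^{-2}$. Otherwise he is a retail buyer. We first show that every common menu $\mathbf p$ earns at most $B+o(1)$.

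Suppose $\mathbf p(k)<k+1-\eta$. A wholesaler gets utility above $\eta$ from $k$ units and at most $\eta$ from fewer, so he orders at least $k$. Two such orders are infeasible. The revenue is therefore at most
$$n\,\mathrm E[v(d)]\cdot\Pr[\text{at most one of buyers }2,\dots,n\text{ is a wholesaler}].$$
This is $o(1)$, since $\mathrm E[v(d)]$ is bounded and the probability is $e^{-\Omega(\sqrt n)}$.

Otherwise, $\mathbf p(1)\ge\mathbf p(k)/k>1+\eta$. Retail buyers then order nothing, and each wholesaler orders nothing or at least $k$ units. There are two cases.

- If $\mathbf p(k)>k+2$, only premium buyers order. The revenue is at most $n\cdot n^{-2}(Bn+\eta)=B+o(1)$.
- If $\mathbf p(k)\le k+2$, a premium buyer pays at most $\mathbf p(d)\le2(k+2)$, so these buyers contribute $o(1)$. A wholesaler pays at most $k+2$, and his payment counts only if no other wholesaler orders. Let $y$ be the probability that a given buyer is a wholesaler who orders. Then wholesalers contribute at most
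$$(k+2)\,ny(1-y)^{n-1}\le(k+2)(1-1/n)^{n-1}=B+o(1).$$

So $U\le B+o(1)$.

Now offer $(0,1)$ to a market of $K-1$ buyers and $(0,Bn)$ to everyone else. With probability $1-o(1)$, the first market contains only retail buyers, who buy $K-1$ units in total. For large $n$, only premium buyers order in the second market, and they order one unit each. Independently of the first market, the second contains no premium buyer with probability $1-o(1)$, and exactly one with probability $(1-o(1))/n$. Both outcomes are feasible. Hence $S\ge K-1+B-o(1)$, which gives the stated ratio.

For the last statement, take $d=k$, let $k\to\infty$, and use Theorem 1. $\square$

### 3.2 Buyers with Small Orders

When each order is a small part of the supply, we recover the factor 2 known for unit demand, now for arbitrary valuations and menus.

**Theorem 4.** *Let $\gamma=d/K$. As $\gamma\to0$, the segmentation gap is at most $2+O(\sqrt{\gamma\log(1/\gamma)})$. For every $d$, $L$, and $K\ge2$, its supremum is at least $2K/(K+1)$.*

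*Proof.* Let $u=K-d+1\ge(1-\gamma)K$ and $\beta=2\sqrt{\gamma\ln(1/\gamma)}$. Take $\gamma$ small enough that $\gamma\le1/2$ and $\beta<1$. If $D(\mathbf p)\le(1-\beta)u$, the Chernoff bound gives
$$\Pr\Big[\sum_{j\ge2}Q_j\ge u\Big]\le e^{-\beta^2u/(2d)}\le\gamma,$$
and so $R(\mathbf p)\le U/(1-\gamma)$. By Lemma 2, every menu satisfies
$$R(\mathbf p)\le\frac U{1-\gamma}\Big(1+\frac{D(\mathbf p)}{(1-\beta)u}\Big).$$
Lemma 1 gives the upper bound.

For the lower bound, use the distribution in Theorem 3 with no wholesalers and with $B=K+1$. A common menu with $\mathbf p(1)\le1+\eta$ charges at most $1+\eta$ per unit, so it earns at most $K+1$. Any other common menu sells only to premium buyers and earns at most $B+o(1)$. The same two-market scheme as before earns $K-1+B-o(1)=2K-o(1)$. $\square$

### 3.3 The Role of the Up-Front Fee

The proof of Theorem 2 uses a tariff with an up-front fee. This cannot be avoided.

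**Proposition 1.** *If $d=K\ge3$ and all up-front fees must be zero, there are instances with segmentation gap at least $K/(2+3\ln K)-o(1)$.*

*Proof.* Each buyer has type $(1,2)$ with probability $(\ln K)/n$, and type $(K,K)$ otherwise. Consider a common per-unit price $b$. Buyers of type $(1,2)$ pay at most $3\ln K$ in expectation.

A buyer of type $(K,K)$ orders $K$ units if $b\le\eta$, and either $K$ units or nothing if $b>\eta$. If he ever orders, then $b\le1+\eta<2$, so every buyer of type $(1,2)$ orders as well. His payment then counts only when no buyer of type $(1,2)$ is present, which has probability at most $1/K$. At most one such payment counts, and it is at most $K+1$. So $U\le2+3\ln K$.

Offering $(0,1)$ to one buyer and $(0,K+2)$ to the others earns $K-o(1)$. $\square$

## 4 Feasibility with High Probability

Balcan et al. [2020] mainly treat feasibility as a constraint. Their Proposition 1 shows that a scheme that is feasible on enough samples is feasible on a new instance with high probability. Accordingly, call a scheme *$\delta$-feasible* if $\Pr[\mathcal F]\ge1-\delta$. As in their Section 1.1, we now measure revenue by the expected total payment. Let $S_\delta$ and $U_\delta$ be its suprema over all $\delta$-feasible schemes and over unsegmented ones, respectively.

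**Theorem 5.** *Let $0<\delta\le1/2$. Every instance satisfies $S_\delta\le(1/\delta+3)U_\delta$. For every $L$, there is an instance with $d=K$ on which a $\delta$-feasible two-market scheme earns more than $(1/\delta-1)U_\delta$.*

*Proof.* Let $\Lambda(\mathbf p)$ be the probability of overselling when everyone is offered $\mathbf p$. This is a load. If $\Lambda(\mathbf p)\le\delta$, then $R(\mathbf p)\le U_\delta$. Otherwise Lemma 2 gives a menu $\mathbf p'$ with $\Lambda(\mathbf p')=\delta$. Markov's inequality gives $D(\mathbf p')\ge\delta K$, so $R(\mathbf p)/D(\mathbf p)\le U_\delta/(\delta K)$. In both cases,
$$R(\mathbf p)\le U_\delta+\frac{U_\delta}{\delta K}D(\mathbf p).$$
By (1), a $\delta$-feasible scheme has $\mathrm E[T]\le K/(1-\delta)$. Averaging the displayed inequality over its $n$ menus yields
$$S_\delta\le\Big(1+\frac1{\delta(1-\delta)}\Big)U_\delta\le\Big(\frac1\delta+3\Big)U_\delta.$$

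For the lower bound, let $\ell=-\ln(1-\delta)$ and fix $x>\ell$. Each buyer is a wholesaler of type $(K,K+1)$ with probability $x/n$, and a retail buyer otherwise. Consider a $\delta$-feasible common menu $\mathbf p$. Let $y/n$ be the probability that a given buyer is a retail buyer who orders.

If $y>0$, then $\mathbf p(1)\le1+\eta$. So $\mathbf p(K)\le K+1/4$, and every wholesaler orders all $K$ units. Feasibility then requires that there be no wholesaler or no retail order, which gives $1-\delta\le e^{-x}+e^{-y}$. Thus in all cases
$$y\le y_0:=-\ln(1-\delta-e^{-x}),$$
and $y_0$ depends on neither $K$ nor $n$. It follows that $U_\delta\le x(K+2)+2y_0$.

Now offer $(0,1)$ to $K$ buyers and $(0,K+2)$ to the others, who order nothing. With probability $1-o(1)$, the first market contains only retail buyers. So for large $n$ this scheme is $\delta$-feasible and earns at least $K-o(1)$. Let $n\to\infty$, then $K\to\infty$, and then $x\downarrow\ell$. The resulting lower bound on the ratio tends to $1/\ell>1/\delta-1$. $\square$

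## 5 Conclusions and Future Research

We studied how much a seller with limited supply gains by showing different menus of TPTs to identical buyers. The answer depends on how overselling is treated. If overselling forfeits revenue, the gain is bounded by a constant, and the worst case is exactly $1+2e$ when no order exceeds a bare majority of the supply. If overselling must have probability at most $\delta$, the worst-case gain is $1/\delta+O(1)$. None of the upper bounds requires the unsegmented seller to use a longer menu.

Some questions remain. We conjecture that $1+2e$ is also the exact constant for unrestricted orders. What is the worst-case gap for each fixed ratio $d/K<1/2$? Finally, Lemma 2 controls the demand for one resource. Is there an analogue for sellers with several capacity constraints?
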